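# Quantile regression with unknown identifiability: minimax rates for all convex models

Claude

*Autonomous unpublished manuscript*

We estimate a regression quantile in an arbitrary convex model, without assumptions on the design or on the distributions of the responses. Let $v(t)$ be the shattering dimension of the model at scale $t$, and let $J(t)$ bound from below the probability mass within distance $t$ on either side of the quantile. We show that the minimax rate is determined by the equation $v(t)=nJ^2(t)$. A single estimator, which does not know $J$, attains this rate for all $J$, and its distribution of errors is nearly optimal at all scales simultaneously. An oracle inequality gives adaptation to smoothness and sparsity as well. We also prove that minimization of the empirical quantile loss can miss the optimal rate by a power of $n$, whatever the penalty.

## 1. INTRODUCTION

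Let $Y_1,\ldots,Y_n$, $n\ge2$, be independent real responses at fixed points $x_1,\ldots,x_n\in\mathcal X$, and let $F_i$ be the distribution function of $Y_i$. Given $0<\beta<1$, we want to estimate a function $g_0$ satisfying

$$F_i(g_0(x_i)-)\le\beta\le F_i(g_0(x_i)),\quad i=1,\ldots,n.\tag{1}$$

We write $Q_n$ for the empirical measure of the design, and $\|g\|_q^q=\int|g|^q\,dQ_n$. How well $Y_i$ identifies $g_0(x_i)$ is described by

$$J_i(t)=\min\{F_i(g_0(x_i)+t)-\beta,\ \beta-F_i((g_0(x_i)-t)-)\},\quad t\ge0.$$

**Margin condition.** A non-decreasing, right-continuous function $J\ge0$ is a *margin function* if

$$J_i(t)\ge J(t)\quad\text{for all }t\ge0\text{ and all }i.\tag{2}$$

This is no restriction, since $\min_iJ_i$ is always a margin function. The difficulty is that $J$ is unknown.

**Example 1.** Suppose that (2) holds with

$$J(t)=\kappa\min(t,1)^\rho,\quad\kappa,\rho>0.\tag{3}$$

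Densities bounded away from zero near the quantile give $\rho=1$. Densities vanishing at the quantile correspond to $\rho>1$, and densities with a pole to $\rho<1$. The sample quantile then converges at rate $n^{-1/(2\rho)}$ (see [12]). Atoms at the quantile, and gaps in the support, lead to other functions $J$.

Since [13], the standard approach has been to minimize the empirical loss

$$\Gamma_n(g)=\frac1n\sum_{i=1}^n\gamma(Y_i-g(x_i)),\qquad\gamma(y)=y(\beta-1\{y<0\}).$$

Van de Geer [24] asked for a procedure that adapts both to the complexity of $g_0$ and to its unknown identifiability. For linear models with a non-singular Gram matrix, she proved an oracle inequality for the $L_1$-penalized minimizer of $\Gamma_n$. Her margin condition concerns the expected loss, and she verifies it under (3). Three questions remain. What accuracy is possible for a given model and a given $J$? Can one estimator attain it for all $J$? And can this be done by minimizing $\Gamma_n$?

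The answers involve the shattering dimension ([11,1]). A finite set $S\subset\mathcal X$ is *$t$-shattered* by a class $\mathcal G$ if there is a function $\ell$ on $S$ such that, for each $S'\subset S$, some $g\in\mathcal G$ has $g\ge\ell+t$ on $S'$ and $g\le\ell$ on $S\setminus S'$. Let $v(t)=v(\mathcal G,t)$ be the supremum of the cardinalities of such sets. We show that for every convex $\mathcal G$, bounded or not, the minimax fraction of design points with an error of order $t$ or more is essentially $v(t)/(nJ^2(t))$. In particular, the rate of convergence is found by solving

$$v(t)=nJ^2(t).\tag{4}$$

The maximal risk is taken here over the designs as well as over the distributions. The second question has a positive answer, and the third a negative one.

Much is known about minimizers of $\Gamma_n$. Sparse linear models are treated in [5] and total variation penalties in [16], both with $\rho=1$. Polynomial margins are used in [22] for kernel methods, and Bernstein conditions in [3] for general norm penalties. Special cases of (4) have known counterparts in other problems. For binary responses and a class of VC dimension $d$, the quantity $d/(nJ^2)$ is implicit in [17]. Without noise, the fraction of large errors is bounded in terms of $v$ in [4]. For mean regression over a bounded class with entropy of order $t^{-p}$, the $L_2$-rate is $n^{-1/(2+p)}$ (see [19]). To our knowledge, matching bounds for general models and general $J$ were not available. A barrier for convex M-estimators is proved in [7], in a different model with Gaussian design and some noiseless observations.

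Our estimators require the signs of the residuals to be balanced on certain test sets. This idea is used with intervals in [8,10] and with half-spaces in [20], and estimation by comparing candidates on the sets where one exceeds the other goes back to [25] (see also [6]). Our main task is to construct suitable test sets for an arbitrary convex model.

Section 2 defines the estimators and the oracle. Section 3 states the upper bound (Theorem 1), the lower bound (Theorem 2), the oracle inequality (Theorem 3) and the negative result (Theorem 4). Section 4 works out rates, and Section 5 contains the proofs. The letters $C,c$ denote positive universal constants that may change from line to line. The constants $C_0,\ldots,C_3$ are universal and fixed.

## 2. THE ESTIMATORS AND THE ORACLE

Let $v_n\le\min(v,n)$ be the shattering dimension computed from subsets of the design only. Put $a_0=1$, $a_j=2^{a_{j-1}}$, and $\log^*n=\min\{j:a_j\ge n\}$. We use the regularized dimension

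$$V(t)=V(\mathcal G,t)=1\vee\max_{j\ge1}\frac{v_n(\mathcal G,t/j^2)}{a_{j-1}}.\tag{5}$$

It is non-increasing in $t$, and it differs very little from $v$. The terms with $j>\log^*n$ are at most 1, so

$$V(t)\le1\vee v\big(t/(\log^*n)^2\big).\tag{6}$$

Note that $\log^*n\le5$ for $n\le2^{65536}$. Moreover, if $1\vee v\le\bar v$, where $\bar v$ is non-increasing and satisfies the doubling condition $\bar v(t/2)\le K\bar v(t)$, then

$$V(t)\le C_K\bar v(t),\tag{7}$$

with $C_K$ depending only on $K$.

Now let $\{\mathcal G_m\}$ be a countable collection of non-empty convex models, with weights $\Delta_m\ge0$ satisfying $\sum_me^{-\Delta_m}\le1$. We say that $(m,\tau)$ is *of level $k$* if $V(\mathcal G_m,\tau)\vee\Delta_m\le2^k$. For $k=0,1,\ldots$ and for powers of two $N\in[1,n]$, put

$$\lambda_{k,N}=2^k\log^2(e^2n/N).$$

For independent real random variables $Z_1,\ldots,Z_n$ and $A\subset\{1,\ldots,n\}$, write

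$$K_Z(A)=\sup_y\Big|\sum_{i\in A}\big(1\{Z_i\le y\}-\mathbf P(Z_i\le y)\big)\Big|.$$

By taking limits, $K_Z(A)$ also bounds these sums with strict inequalities.

In Lemma 7 we construct families $\mathcal A_{k,N}$ of subsets of $\{1,\ldots,n\}$, depending only on the models, the weights and the design, with two properties.

**(A)** Let $(m,\tau)$ and $(m',\tau)$ be of level $k$, and let $h=g-g'-y$ with $g\in\mathcal G_m$, $g'\in\mathcal G_{m'}$, $y\in\mathbf R$. If $h(x_i)\ge C_0\tau$ for at least $N$ indices, then some $A\in\mathcal A_{k,N}$ has $|A|\ge N/2$ and $h(x_i)>0$ for all $i\in A$.

**(B)** For any independent $Z_1,\ldots,Z_n$ and any $z\ge0$, with probability at least $1-e^{-z}$,

$$K_Z(A)\le C_1\sqrt{|A|}\big(\sqrt{\lambda_{k,N}}+\sqrt z\big)\quad\text{for all }k,\ N\text{ and }A\in\mathcal A_{k,N}.\tag{8}$$

The obvious test sets $\{i:h(x_i)>0\}$ would violate (B). Already for Lipschitz functions and distinct design points, every subset is of this form.

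The imbalance of the residuals on $A$, with tolerance $r\ge0$, is

$$S_A(g,r)=\max\Big\{\sum_{i\in A}\big(1\{Y_i<g(x_i)-r\}-\beta\big),\ \sum_{i\in A}\big(\beta-1\{Y_i\le g(x_i)+r\}\big)\Big\}.$$

**One model.** Suppose there is a single model $\mathcal G$, with weight zero. Let $T(g)$ be the smallest $z\ge0$ for which

$$S_A(g,0)\le C_1\sqrt{|A|}\big(\sqrt{\lambda_{k,N}}+\sqrt z\big)\quad\text{for all }k,\ N\text{ and }A\in\mathcal A_{k,N},$$

and define

$$\hat g_n=\arg\min_{g\in\mathcal G}T(g).\tag{9}$$

The minimum is attained, because $T(g)$ depends only on the signs of the residuals. Any minimizer may be used. (If the choice is not measurable, read our upper bounds with outer expectations.)

**Several models.** Put $C_2=2C_1+1$ and $C_3=C_0+6$. A function $g\in\mathcal G_m$ is *accepted at level $k$ with radius $r$* if $(m,r)$ is of level $k$ and

$$S_A(g,r)\le C_2\sqrt{|A|\lambda_{l,N}}\quad\text{for all }l\ge k,\text{ all }N\text{ and all }A\in\mathcal A_{l,N}.\tag{10}$$

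Every member of a model is accepted at a sufficiently high level. Fix a precision $t_0>0$, which can be taken arbitrarily small at no cost, and put $r_j=2^jt_0$, $j\ge0$. Let $k_j$ be the lowest level at which some function is accepted with radius $r_j$, and let $f_j$ be such a function. Then $k_0\ge k_1\ge\cdots$.

Call $j$ a *record* if $j=0$ or $k_j<k_{j-1}$. Start with $f_0$. For each record $j>0$, in increasing order, truncate the current function pointwise to the band $[f_j-C_3r_j,\,f_j+C_3r_j]$. The result is the estimator $\check g_n$. This construction is in the spirit of Lepski's method [15].

The oracle measures approximation error on the probability scale. Let $b_i(g,r)$ be the distance from $\beta$ to the interval $[F_i((g(x_i)-r)-),\,F_i(g(x_i)+r)]$, and let $B(g,r)=\sum_ib_i^2(g,r)$. Then $B(g,r)=0$ if $|g-g_0|\le r$ on the design. If all densities are bounded by $L$, then also $B(g,r)\le nL^2\|g-g_0\|_2^2$. The *oracle dimension* at scale $r$ is the non-increasing function

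$$D(r)=\inf_m\inf_{g\in\mathcal G_m}\{V(\mathcal G_m,r)+\Delta_m+B(g,r)\}.\tag{11}$$

## 3. ADAPTATION

Define

$$\Phi(x)=x\log^2(e^2/x)\ \text{ for }0<x\le1,\qquad\Phi(x)=4\ \text{ for }1<x\le\infty.$$

The function $\Phi$ is non-decreasing, and $\Phi(x)/x$ is non-increasing.

**Theorem 1.** *Let $\mathcal G$ be convex, $g_0\in\mathcal G$, and $z\ge0$. With probability at least $1-e^{-z}$, the set $\{g\in\mathcal G:T(g)\le z\}$ contains $g_0$ and $\hat g_n$, and each of its members satisfies, for all $t\ge0$ and $\tau,\alpha>0$,*

$$Q_n(|g-g_0|>t+C_0\tau)\le\frac{16}n\#\{i:J_i(t)<\alpha\}+C\,\Phi\Big(\frac{V(\tau)+z}{n\alpha^2}\Big).\tag{12}$$

*Moreover, for every margin function $J$ and every $t>0$,*

$$\mathbf EQ_n(|\hat g_n-g_0|>Ct)\le C\,\Phi\Big(\frac{V(t)}{nJ^2(t)}\Big).\tag{13}$$

Thus we also obtain a confidence set with distribution-free coverage, whose size adapts to $J$. The first term in (12) allows some observations to be uninformative. At the end of the proof we show that, under (2), the result holds for all $\beta$ simultaneously.

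For a given design, let $\mathcal P(\mathcal G,J)$ be the set of all $(g_0,F_1,\ldots,F_n)$ satisfying (1) and (2), with $g_0\in\mathcal G$.

**Theorem 2.** *Let $\mathcal G$ be convex, and let $J$ be non-decreasing and right-continuous, with $0\le J\le\min(\beta,1-\beta)/4$. For every $t>0$ with $v(t)\ge2$ there is a design such that any estimator $\tilde g$, even one that uses $J$, satisfies*

$$\sup_{\mathcal P(\mathcal G,J)}\mathbf EQ_n(|\tilde g-g_0|\ge t/2)\ge c_\beta\min\Big(1,\frac{v(t)}{nJ^2(t)}\Big).\tag{14}$$

*Here $c_\beta>0$ depends only on $\beta$.*

These two theorems give (4) its precise meaning. Put $x=v(t)/(nJ^2(t))$, where $v(t)\ge2$. If $x\ge1$, no estimator can avoid errors of size $t/2$ on a constant fraction of the design. If $x$ is small, a fraction of order $x$ is still unavoidable, while the errors of $\hat g_n$ are at most $Ct(\log^*n)^2$ outside a fraction of order $x\log^2(e^2/x)$, by (6). This holds for every convex model and every $J$. When $1\vee v$ is doubling, (7) removes the factor $(\log^*n)^2$.

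In the next theorem, $g_0$ need not belong to any of the models.

**Theorem 3.** *Let $J$ be any margin function, and let $z\ge0$. With probability at least $1-e^{-z}$, for all $t\ge t_0$,*

$$Q_n(|\check g_n-g_0|>4C_3t)\le C\sum_{0\le i\le\log_2(2n)}\Phi\Big(\frac{D(2^it)+z}{nJ^2(2^it)}\Big).\tag{15}$$

*For each $t\ge t_0$, the same bound with $z=0$ holds for the expectation.*

Call an estimator *loss-based* if it is a possibly randomized function of the design and of the process $\{\Gamma_n(g)-\Gamma_n(0):g\in\mathcal G\}$. This covers minimizers of $\Gamma_n+\mathrm{pen}$ over any subset of $\mathcal G$, with any penalty depending on the design and on $J$. It also covers posterior distributions on $\mathcal G$ built from $\exp(-n\Gamma_n)$. All these procedures can fail with a single parameter.

**Theorem 4.** *Let $\beta=1/2$, $\mathcal X=[0,1]$, $\mathcal G=\{x\mapsto\theta x:0\le\theta\le1\}$, and $J(t)=\min(t,1)^\rho/8$ with $\rho\ne1$. For all large $n$ there is a design such that, for any loss-based estimator $\tilde g$ and any $q>0$,*

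$$\sup_{\mathcal P(\mathcal G,J)}\mathbf E\|\tilde g-g_0\|_q^q\ge c_{\rho,q}\begin{cases}n^{-(\rho+1)/(2\rho)},&\rho>1,\\ n^{-q(\rho+1)/(4\rho)},&\rho<1.\end{cases}\tag{16}$$

By (17) below, the risk of $\hat g_n$ in this model is $O(n^{-q/(2\rho)})$ for $q<2\rho$, uniformly in the design. So loss-based estimators lose a power of $n$ when $\rho+1<q<2\rho$, and also when $q<2\rho<2$.

We point out three limitations. The lower bound (14) concerns a least favourable design, and a particular design may allow more. In the far tail of the error distribution, (13) and (14) differ by the squared logarithm in $\Phi$. Finally, in contrast to the estimator of [24], we have no efficient algorithm for ours.

## 4. SOME TYPICAL EXAMPLES

In this section $J$ is given by (3), with $\kappa$ and $\rho$ unknown. For the lower bounds we take $\kappa\le\min(\beta,1-\beta)/4$. Implicit constants do not depend on $n$ or on the design.

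**Models of polynomial dimension.** Let $\mathcal G$ be convex and bounded by 1, with $v(t)=O(t^{-p})$ as $t\downarrow0$, where $p\ge0$. Put $\omega=2\rho+p$ and $t_n=n^{-1/\omega}$. By (7), the right side of (13) is $O(\Phi((t_n/t)^\omega))$ for $t\le1$. Since $\|h\|_q^q=\int_0^\infty qt^{q-1}Q_n(|h|>t)\,dt$, we obtain

$$\mathbf E\|\hat g_n-g_0\|_q^q=O\big(n^{-q/(2\rho+p)}\big),\qquad0<q<2\rho+p.\tag{17}$$

If $v(t)\asymp t^{-p}$ and $v(t)\ge2$ for small $t$, then Theorem 2 at $t=t_n$ gives the matching lower bound. So $\hat g_n$ is minimax up to constants, for all $\rho>0$ and all these $q$ at once. No entropy integral has to converge. For instance, Hölder balls of smoothness $s$ on $[0,1]^d$ have $p=d/s$, and all $s>0$ are allowed.

For the next two examples, assume $|g_0|\le1$ and truncate $\check g_n$ to $[-1,1]$. Take $t_0=e^{-n}$, and include the model $\{0\}$ with weight 1. Then $D(r)\le2$ for $r\ge1$, so the terms of (15) with $2^it\ge1$ contribute $O(n^{-1}\log^3n)$ to the expectation. Suppose that $D(t)\le D_0t^{-p}$ for $t\le1$, where $D_0\ge1$ may depend on $n$. For $t\ge(D_0/n)^{1/\omega}$, the sum of the remaining terms is $O(\Phi(D_0/(nt^\omega)))$. Integration gives

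$$\mathbf E\|\check g_n-g_0\|_q^q=O\big((D_0/n)^{q/(2\rho+p)}\big),\qquad0<q<2\rho+p.\tag{18}$$

At $q=2\rho+p$, both (17) and (18) hold with an extra factor $\log^3n$.

**Sparse linear models.** Let $\psi_1,\ldots,\psi_M$ be arbitrary functions. Give the span of any $d\ge1$ of them the weight $d+d\log(eM/d)$. Such a span has $v\le d$ at all scales. If $g_0$ has $d$ non-zero coefficients, then (18) with $p=0$ gives the rate

$$\big(d\log(eM/d)/n\big)^{1/(2\rho)}.$$

There is no condition on $M$ or on the Gram matrix. For $\rho<1$ the rate is faster than in the regular case.

**Unknown smoothness.** For integers $s,L\ge1$, let $\mathcal G_{s,L}$ consist of the functions on $[0,1]$ whose derivative of order $s-1$ has total variation at most $L$, and give it weight $s+L$. Classes of this type underlie the quantile smoothing splines of [14].

Suppose that $u(s+1)$ points are $t$-shattered. Then a difference $h$ of two members of the class is alternately at least $t$ and at most $-t$ on these points. Split the points into $u$ consecutive groups of size $s+1$. One group spans an interval of length at most $2/u$ on which $h^{(s-1)}$ has variation at most $4L/u$. There, $h$ is within $2^{s+1}Lu^{-s}$ of a polynomial of degree less than $s$. As such a polynomial cannot change sign $s$ times, $t\le2^{s+1}Lu^{-s}$. Hence $v(t)=O(t^{-1/s})$, and bump functions bounded by 1 show that this order is exact.

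By (18) and Theorem 2, $\check g_n$ therefore attains the minimax rate

$$n^{-s/(2\rho s+1)}$$

in $L_q(Q_n)$ for all $q<2\rho+1/s$, without knowing $s$, $L$, $\kappa$ or $\rho$. This is the exponent suggested by the calculation in [24, Section 4]. Here it holds for all $\rho>0$, and without a logarithmic factor.

## 5. PROOFS

We identify functions with their vectors of values on the finite set under consideration. We use three published results. The first two are inequalities (1.4) and (2.10) of Rudelson and Vershynin [21], the first in a weakened form. The third is Milman's theorem on $M$-ellipsoids (see [18] for the non-symmetric case).

**(i)** If $\mathcal F\subset[-1,1]^d$ has at least two elements and is $\eta$-separated in the maximum norm, $0<\eta\le1/4$, then $\log|\mathcal F|\le Cv\log^2(e^2d/(v\eta))$, where $v=v(\mathcal F,c_0\eta)$. Here $c_0\in(0,1]$ is universal.

**(ii)** If $\mathcal F\subset\mathbf R^d$ lies in the Euclidean ball of radius $\sqrt d$ and is $\delta$-separated in the norm $\frac1d\sum|y_i|$, $0<\delta<1/2$, then $\log|\mathcal F|\le Cv(\mathcal F,c\delta)\log(1/\delta)$.

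**(iii)** For every compact convex $H\subset\mathbf R^d$ there is a centred, possibly degenerate, ellipsoid $\mathcal E$ such that each of $H$ and $\mathcal E$ is covered by $e^{Cd}$ translates of the other.

We also use that a convex class which $t$-shatters $S$ contains, when restricted to $S$, the whole cube $\ell+[0,t]^S$. Indeed, each closed orthant around a point of this cube contains one of the shattering functions, so no hyperplane strictly separates the point from their convex hull.

Lemma 5 bounds the dimension of a sum of convex classes, without any boundedness assumption. Lemmas 6 and 7 construct the test sets, and Lemma 8 is a computation shared by Theorems 1 and 3.

**Lemma 5.** *For convex classes $H_1,H_2$ and $t>0$,*

$$v_n(H_1+H_2,Ct)\le C\max\{v_n(H_1,t),v_n(H_2,t)\}.$$

**Proof.** After rescaling and restricting to a shattered set, we may assume that $H_1+H_2\subset\mathbf R^d$ contains a cube of side 1. We must show that $v(H_1,c)\vee v(H_2,c)\ge cd$. Finitely many points of $H_1$ and $H_2$ produce the vertices of the cube, so we may take both sets compact. Let $\mathcal E_1,\mathcal E_2$ be their ellipsoids from (iii), and let $\mathbf B$ be the Euclidean ball of radius $\sqrt d$. Its volume is between $2^d$ and $5^d$.

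Let $0<\eta<1$, and suppose that both ellipsoids have fewer than $d/4$ semi-axes longer than $\eta\sqrt d$. Then $\mathcal E_1+\mathcal E_2\subset U+2\eta\mathbf B$ for a subspace $U$ of dimension less than $d/2$. The cube is covered by $e^{2Cd}$ translates of this set. Its projection on $U$ is covered by $(3/\eta)^{d/2}$ balls of radius $\eta\sqrt d$, so its intersection with each translate is covered by that many translates of $3\eta\mathbf B$. Comparing volumes,

$$1\le e^{2Cd}(3/\eta)^{d/2}(15\eta)^d.$$

This is false for a small universal $\eta$, which we now fix. Hence one ellipsoid, say $\mathcal E_1$, contains a centred ball $\mathbf B'$ of radius $\eta\sqrt d$ in a subspace of dimension at least $d/4$.

The set $\mathbf B_1=\{y:\sum|y_i|\le d\}$ contains $\mathbf B$ and has volume at most $(2e)^d$. It is therefore covered by $(3e)^d$ translates of $\mathbf B$. For $\delta<\eta$, at least $(\eta/\delta)^{d/4}$ translates of $\delta\mathbf B$ are needed to cover $\mathbf B'$. By (iii), there is thus a $y$ such that at least

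$$e^{-Cd}(3e)^{-d}(\eta/\delta)^{d/4}$$

translates of $\delta\mathbf B_1$ are needed to cover $\mathbf B'\cap(H_1+y)$. For a small universal $\delta$ this number exceeds $e^d$. Applying (ii) to a maximal $\delta$-separated subset gives $d\le Cv(H_1,c\delta)\log(1/\delta)$. □

The next lemma follows from (i) by Dudley's sampling argument [9]. A closely related bound for partial binary classes is given in [2].

**Lemma 6.** *Let $\mathcal F\subset[0,1]^n$, $0<\eta\le1/4$, $0<\epsilon\le1$, and $\bar v\ge1\vee v(\mathcal F,c_0\eta)$. There is a set $\mathcal N\subset\mathcal F$ with*

$$\log|\mathcal N|\le C\bar v\log^2(e/(\epsilon\eta))$$

*such that every element of $\mathcal F$ is within $\eta$ of some element of $\mathcal N$ in all but at most $\epsilon n$ coordinates.*

**Proof.** Consider a finite $\mathcal N\subset\mathcal F$ in which any two elements differ by more than $\eta$ in more than $\epsilon n$ coordinates. It suffices to bound its size, since a maximal such set has the required property. Put $x=(\log|\mathcal N|)/\bar v$, and assume $x\ge1$.

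Draw $\lceil2x\bar v/\epsilon\rceil\le3x\bar v/\epsilon$ coordinates independently and uniformly. A given pair fails to be $\eta$-separated on them with probability at most $|\mathcal N|^{-2}$. So for some outcome all pairs are separated. The bound in (i) increases with $d$, and with $v$ for $v\le d$. It therefore gives $x\le C\log^2(3e^2x/(\epsilon\eta))$. This implies $x\le C\log^2(e/(\epsilon\eta))$. □

**Lemma 7.** *There are families $\mathcal A_{k,N}$ with properties (A) and (B).*

**Proof.** Fix $k,N,m,m'$, and a $\tau$ for which $(m,\tau)$ and $(m',\tau)$ are of level $k$. Let $H=\mathcal G_m-\mathcal G_{m'}+\mathbf R$. For $h\in H$, let $\bar h\in[0,1]^n$ be the vector $(h(x_i)/(C_0\tau))_i$ truncated to $[0,1]$, and let $\bar H$ be the set of these vectors.

Put $\eta_j=1/(4j^2)$. Truncation does not increase the shattering dimension. So, for $C_0$ large enough, two applications of Lemma 5 and definition (5) give

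$$v(\bar H,c_0\eta_j)\le v_n\big(H,c_0C_0\tau/(4j^2)\big)\le Ca_{j-1}2^k,\quad j\ge1.$$

Let $\mathcal N_j$ be the set from Lemma 6 with $\eta=\eta_j$ and $\epsilon=Na_j^{-4}/n$. Since $j\le a_{j-1}$ and $\log a_j\le a_{j-1}$,

$$\log|\mathcal N_j|\le Ca_{j-1}^3\lambda_{k,N}.\tag{19}$$

Let $R$ be the first $j\ge1$ with $Na_j^{-4}<1$. Define thresholds $\theta_0=1$ and $\theta_j=\theta_{j-1}-2\eta_j$. They all exceed $1-\pi^2/12>0$.

Take $h\in H$ with $\bar h_i=1$ for at least $N$ indices. For $j\le R$, choose $h^{(j)}\in\mathcal N_j$ within $\eta_j$ of $\bar h$ outside a set $E_j$ with $|E_j|\le Na_j^{-4}$. Put

$$W_j=\{i:h^{(j)}_i\ge\theta_{j-1}-\eta_j\},\qquad A_j=W_1\cap\cdots\cap W_j,\qquad A=A_R.$$

Our family consists of the sets $A$ obtained in this way. For $i\notin E_j$,

$$\bar h_i\ge\theta_{j-1}\ \Longrightarrow\ i\in W_j\ \Longrightarrow\ \bar h_i\ge\theta_j.\tag{20}$$

Since $E_R$ is empty, $h>0$ on $A$. Also, $A$ contains every index outside $\bigcup_jE_j$ with $\bar h_i=1$. As $\sum_{j\ge1}a_j^{-4}<1/8$, we get $|A|\ge N/2$. This proves (A) for the chosen $m,m',\tau$.

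By (20), $W_{j-1}\setminus W_j\subset E_{j-1}\cup E_j$. Hence

$$|A_{j-1}\setminus A_j|\le2Na_{j-1}^{-4}\quad(j\ge2),\qquad|A_1|\le|A|+N/4\le2|A|.\tag{21}$$

For a fixed set $I$, symmetrization bounds $\mathbf EK_Z(I)$ by twice the expected maximal modulus of a simple random walk with $|I|$ steps. By Doob's inequality this is at most $4\sqrt{|I|}$. The bounded differences inequality then gives

$$\mathbf P\big(K_Z(I)>\sqrt{|I|}\,(4+\sqrt u)\big)\le e^{-u},\quad u\ge0.\tag{22}$$

The $j$-th set in the sequence $A_1,\ A_1\setminus A_2,\ A_2\setminus A_3,\ldots$ is determined by $h^{(1)},\ldots,h^{(j)}$. By (19) it has at most $\exp(Ca_{j-1}^3\lambda_{k,N})$ possible values as $h$ varies. Apply (22) to all these values, with $u=Ca_{j-1}^3\lambda_{k,N}+z+j$. Using (21) and $N\le2|A|$, we find that with probability at least $1-e^{-z}$, every $A$ in the family satisfies

$$\begin{aligned}K_Z(A)&\le K_Z(A_1)+\sum_{j=2}^RK_Z(A_{j-1}\setminus A_j)\\&\le C\sqrt{|A|(\lambda_{k,N}+z)}\sum_{j\ge1}a_{j-1}^{-1/2}\le C\sqrt{|A|(\lambda_{k,N}+z)}.\end{aligned}\tag{23}$$

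Next we remove the dependence on $\tau$. A family that satisfies (A) for one value of $\tau$ does so for all larger values. There are only finitely many families of subsets of $\{1,\ldots,n\}$. Hence one of the families just constructed serves all $\tau$ for which $(m,\tau)$ and $(m',\tau)$ are of level $k$.

Let $\mathcal A_{k,N}$ be the union of these families over the pairs $(m,m')$. At most $\exp(2^k)$ models have $\Delta_m\le2^k$, so there are at most $\exp(\lambda_{k,N})$ pairs. Apply (23) with $z+2\lambda_{k,N}$ in place of $z$. Number the values of $N$ in decreasing order by $i=0,1,\ldots$. Then $\lambda_{k,N}\ge4+4k+2i$, so $\sum_{k,N}e^{-\lambda_{k,N}}\le1$. A union bound proves (B). □

**Lemma 8.** *Let $1\le n_+\le n$, and let $N$ be the power of two in $(n_+/2,n_+]$. Suppose that $|A|\ge N/2$ and $\alpha|A|\le L\sqrt{|A|(\lambda_{k,N}+z)}$, where $\alpha>0$, $z\ge0$ and $L\ge1$. Then*

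$$\frac{n_+}n\le16L^2\,\Phi\Big(\frac{2^k+z}{n\alpha^2}\Big).$$

**Proof.** Put $y=n_+/n$ and $x=(2^k+z)/(n\alpha^2)$. If $y\le x$, then $y\le\min(x,1)\le\Phi(x)$. Otherwise,

$$y\le4|A|/n\le4L^2x\log^2(2e^2/y)\le16L^2x\log^2(e^2/x).\qquad\square$$

**Proof of Theorem 1.** We work on the event (8) for $Z_i=Y_i-g_0(x_i)$. By (1), $S_A(g_0,0)\le K_Z(A)$. Thus $T(\hat g_n)\le T(g_0)\le z$.

Let $g\in\mathcal G$ have $T(g)\le z$. Fix $t,\tau,\alpha$, choose $k$ with $V(\tau)\le2^k\le2V(\tau)$, and put $E=\{i:J_i(t)<\alpha\}$. Let $n_+$ be the number of indices with $g(x_i)-g_0(x_i)>t+C_0\tau$. Suppose $n_+\ge1$, and take $N$ as in Lemma 8.

Property (A), applied to $h=g-g_0-t$, gives an $A\in\mathcal A_{k,N}$ with $|A|\ge N/2$ on which $g>g_0+t$. On this set $1\{Y_i<g(x_i)\}\ge1\{Z_i\le t\}$. Therefore

$$\alpha(|A|-|E|)\le\sum_{i\in A}J_i(t)\le S_A(g,0)+K_Z(A)\le2C_1\sqrt{|A|}\big(\sqrt{\lambda_{k,N}}+\sqrt z\big).$$

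If $|A|\le2|E|$, then $n_+\le8|E|$. Otherwise the left side is at least $\alpha|A|/2$, and Lemma 8 applies.

For the negative errors use $h=g_0-g-t$. On the resulting set, $\beta-1\{Y_i\le g(x_i)\}\ge\beta-1\{Z_i<-t\}$, and the right side has expectation at least $J_i(t)$. The same argument applies, and adding the two bounds gives (12).

Let $\zeta$ be the smallest $z\ge0$ for which (8) holds. By (B), $\mathbf E\zeta\le1$. Use (12) with $z=\zeta$, $\tau=t$ and $\alpha=J(t)$, the case $J(t)=0$ being trivial. Since $V\ge1$, we have $\Phi((V+\zeta)x)\le(1+\zeta)\Phi(Vx)$. This proves (13).

To treat all $\beta$ at once, write $Y_i=F_i^{-1}(U_i)$ with independent uniform variables $U_i$. Under (2),

$$1\{Z_i\le t\}\ge1\{U_i\le\beta+J(t)\},\qquad1\{Z_i<-t\}\le1\{U_i\le\beta-J(t)\},\quad t\ge0.$$

So for $\alpha=J(t)$ the whole argument works with $K_U$ in place of $K_Z$. The event (8) for $U$ does not depend on $\beta$. On this event, the conclusions hold for every $\beta$ whose quantile function lies in $\mathcal G$, each with its own margin function. □

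**Proof of Theorem 2.** We first construct two close distributions with quantiles $0$ and $t$, both with margin function $J$. Let $\nu$ be the measure on $[0,\infty)$ with $\nu[0,u]=J(u)$, and let $J_\infty$ be its total mass. Let $\mu_y$ be the sum of the images of $\nu$ under $u\mapsto y+u$ and $u\mapsto y-u$. Thus, for $u\ge0$,

$$\mu_y(-\infty,y+u]=J_\infty+J(u),\qquad\mu_y(-\infty,y-u)=J_\infty-J(u).$$

Fix $b>t$, and for $\sigma=0,1$ define

$$P_\sigma=\mu_0+\mu_t+p_\sigma\delta_{-b}+(1-4J_\infty-p_\sigma)\delta_b,\qquad p_\sigma=\beta-2J_\infty+(-1)^\sigma J(t).\tag{24}$$

The last two coefficients are at least $\beta/4$ and $(1-\beta)/4$, so these are probability measures. Using $\mu_t(-\infty,0)=J_\infty-J(t)$ for $\sigma=0$, and $\mu_0(-\infty,t]=J_\infty+J(t)$ for $\sigma=1$, we get

$$P_\sigma(-\infty,\sigma t+u]\ge\beta+J(u),\qquad P_\sigma(-\infty,\sigma t-u)\le\beta-J(u),\quad u\ge0.$$

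The two measures differ only by a transfer of mass $2J(t)$ between $-b$ and $b$. So their $\chi^2$-divergence, and hence their Kullback–Leibler divergence, is at most $16J^2(t)/(\beta(1-\beta))$.

We now use Assouad's method (see [23]). Put $w=\min(n,\lceil J^{-2}(t)\rceil)$, with $w=n$ if $J(t)=0$, and $d=\min(v(t)-1,\lfloor n/w\rfloor)$. Then

$$wJ^2(t)\le2,\qquad\frac{dw}n\ge\frac12\min\Big(1,\frac{v(t)}{nJ^2(t)}\Big).$$

Take a $t$-shattered set $\{\xi_0,\ldots,\xi_d\}$. Place $w$ observations at each of $\xi_1,\ldots,\xi_d$, and the rest at $\xi_0$. By convexity, for each $\sigma\in\{0,1\}^d$ there is a $g_\sigma\in\mathcal G$ with $g_\sigma(\xi_j)=\ell(\xi_j)+\sigma_jt$ for $0\le j\le d$, where $\sigma_0=0$. Let the responses at $\xi_j$ have law $P_{\sigma_j}$ shifted by $\ell(\xi_j)$. This defines an element of $\mathcal P(\mathcal G,J)$.

If two vectors $\sigma$ differ only in coordinate $j$, the joint laws have divergence at most $L_\beta=32/(\beta(1-\beta))$. Any value of $\tilde g(\xi_j)$ is at distance at least $t/2$ from one of the two targets. By the Bretagnolle–Huber inequality, the two probabilities of such an error sum to at least $e^{-L_\beta}/2$. Averaging over $\sigma$ and summing over $j$ bounds the left side of (14) from below by $e^{-L_\beta}dw/(4n)$. □

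**Proof of Theorem 3.** For each $l\ge0$, take the smallest $j$, if there is one, for which some $m$ and $g\in\mathcal G_m$ satisfy

$$V(\mathcal G_m,r_j)+\Delta_m+B(g,r_j)\le2^l.\tag{25}$$

Fix such a pair, and call the function $g^{(l)}$. It is non-random, and it satisfies (25) for all larger radii as well. We work on the event that, for all these $l$, (8) holds for $Z_i=Y_i-g^{(l)}(x_i)$ with $z+2^l$ in place of $z$. This event has probability at least $1-e^{-z}$. Write

$$\Psi(r)=\Phi\Big(\frac{D(r)+z}{nJ^2(r)}\Big),$$

and note that $\Psi$ is non-increasing.

Fix $j$ and put $r=r_j$. Let $l$ be the smallest integer with $2^l>D(r)+z$. Write $g^*=g^{(l)}$, $b_i=b_i(g^*,r)$ and $Z_i=Y_i-g^*(x_i)$. For $l'\ge l$ and $A\in\mathcal A_{l',N}$,

$$K_Z(A)\le2C_1\sqrt{|A|\lambda_{l',N}},\qquad\sum_{i\in A}b_i\le\sqrt{|A|2^l}\le\sqrt{|A|\lambda_{l',N}}.\tag{26}$$

Since $S_A(g^*,r)\le K_Z(A)+\sum_Ab_i$, the function $g^*$ is accepted at level $l$ with radius $r$. So $k_j\le l$.

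We claim that every $f$ accepted at a level at most $l$, with a radius $r'\le r$, satisfies

$$Q_n(|f-g_0|>C_3r)\le C\Psi(r).\tag{27}$$

We may assume $J(r)>0$. If $|g^*(x_i)-g_0(x_i)|>2r$, then (2) gives $b_i\ge J(r)$. Hence

$$Q_n(|g^*-g_0|>2r)\le\min\Big(1,\frac{2^l}{nJ^2(r)}\Big)\le2\Psi(r).\tag{28}$$

Moreover, for every $i$,

$$\min\{\mathbf P(Z_i\le3r)-\beta,\ \beta-\mathbf P(Z_i<-3r)\}\ge J(r)-2b_i.\tag{29}$$

Indeed, if $|g^*(x_i)-g_0(x_i)|\le2r$, the left side is at least $J(r)$. Otherwise it is at least $-b_i\ge J(r)-2b_i$.

Let $n_+$ count the indices where $f-g^*>(C_0+4)r$. If $n_+\ge1$, take $N$ as in Lemma 8 and apply (A) to $f-g^*-4r$, with $\tau=r$. We obtain $A\in\mathcal A_{l,N}$ with $|A|\ge N/2$ on which $f-r'>g^*+3r$. By (29), (10) and (26),

$$J(r)|A|\le S_A(f,r')+K_Z(A)+2\sum_{i\in A}b_i\le C\sqrt{|A|\lambda_{l,N}}.$$

Lemma 8 gives $n_+/n\le C\Psi(r)$. The indices where $g^*-f>(C_0+4)r$ are treated in the same way, using $g^*-f-4r$. Together with (28), this proves (27).

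Now let $t\ge t_0$, and choose $j$ with $t\le r_j<2t$. If $D(r_j)+z\ge n$, then $\Psi(t)=4$ and (15) is trivial. Otherwise $k_j\le\log_2(2n)$.

Let $j'$ be the last record not exceeding $j$. Then $k_{j'}=k_j$, so (27) applies to $f_{j'}$ with $r=r_j$. After stage $j'$ of the construction, the current function is within $C_3r_j$ of $f_{j'}$. Its error is thus at most $2C_3r_j\le4C_3t$ outside a set of $Q_n$-measure at most $C\Psi(t)$.

There are at most $k_j$ later records, and the $i$-th of them has radius at least $2^it$. By (27) at that radius, its band contains $g_0$ outside a set of measure at most $C\Psi(2^it)$. Truncation to an interval containing $g_0(x)$ cannot increase the error at $x$. Adding the measures of the exceptional sets gives (15).

The estimator does not depend on $z$, and the right side of (15) is at most $1+z$ times its value at $z=0$. Integrating over $z$ gives the bound in expectation. □

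**Proof of Theorem 4.** Place $n_1$ observations at $x=1$ and $n_2=n-n_1$ at $x=a$, where $1/a$ is an integer. We compare $\theta=0$ with $\theta=\delta$. The values of $a$, $\delta$ and $n_1$ are chosen below, with $n_1\to\infty$ and $n_1=o(n)$. At the point $x$, we use the laws $P_0$ and $P_1$ of (24), with $t=\delta x$ and $b=2$.

Each response can be generated as follows. With probability $1/2$ it is *inner*, and is drawn from $2(\mu_0+\mu_{\delta x})$ under both hypotheses. Otherwise it is *outer* and equals $2$ or $-2$. Given that it is outer, the value $2$ has probability $1/2-2J(\delta x)$ under the first hypothesis and $1/2+2J(\delta x)$ under the second.

An outer response $\pm2$ contributes $\mp\theta x/2$ to $n(\Gamma_n(g)-\Gamma_n(0))$ at $g(x)=\theta x$. So the loss process is determined by the indices and values of the inner responses, together with

$$W=X_1+aX_2,$$

where $X_j$ counts the outer responses equal to $2$ in group $j$. The inner data have the same law under both hypotheses. Given these data, $X_1$ and $X_2$ are independent binomial variables with $m_1$ and $m_2$ trials, and with success probabilities in $[1/4,3/4]$. With probability tending to one, $m_j\ge n_j/4$ for $j=1,2$. We condition on such inner data.

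It suffices to show that the two conditional laws of $W$ have a common part whose mass is bounded away from zero. Then, for each $x\in\{a,1\}$, a loss-based estimator errs by at least $\delta x/2$ at $x$ with probability bounded away from zero, under one of the hypotheses. We use the local limit theorem: for fixed $L$ and large $n$, $X_j$ takes each integer value within $L\sqrt{n_j}$ of its mean with probability at least $c_L/\sqrt{n_j}$. In the rest of the proof, constants may depend on $\rho$.

For $\rho>1$, take $\delta=1$, $a=1/\lfloor n^{1/(2\rho)}\rfloor$ and $n_1=\lfloor a\sqrt n\rfloor$. Then $X_1/a$ is an integer in $[0,\sqrt n]$, and $|\mathbf EX_2-m_2/2|\le na^\rho=O(\sqrt n)$. So under both hypotheses, $W/a=X_1/a+X_2$ takes each integer value within $\sqrt n$ of $m_2/2$ with probability at least $c/\sqrt n$. This gives the common part. The errors at $x=1$ yield a risk of order at least $n_1/n\asymp n^{-(\rho+1)/(2\rho)}$.

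For $\rho<1$, take $a=1/\lfloor\sqrt n\rfloor$, $n_1=\lceil a^{\rho-1}\rceil$ and $\delta=n_1^{-1/(2\rho)}$. Under both hypotheses,

$$|\mathbf EX_1-m_1/2|\le n_1\delta^\rho=\sqrt{n_1},\qquad a|\mathbf EX_2-m_2/2|\le an(a\delta)^\rho=O(\sqrt{n_1}).$$

Let $y\in a\mathbf Z$ be within $\sqrt{n_1}$ of $(m_1+am_2)/2$. Under either hypothesis, choose an integer $u$ with $|y-u-a\mathbf EX_2|\le1$. Then $u$ is within $O(\sqrt{n_1})$ of $\mathbf EX_1$, and $(y-u)/a$ is an integer within $\sqrt n$ of $\mathbf EX_2$. Hence

$$\mathbf P(W=y)\ge\mathbf P(X_1=u)\,\mathbf P(X_2=(y-u)/a)\ge c/\sqrt{n_1n}.$$

The number of such $y$ is of order $\sqrt{n_1n}$, which again gives the common part. The errors at $x=a$ yield a risk of order at least $(a\delta)^q\asymp n^{-q(\rho+1)/(4\rho)}$. □
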